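\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Optimal Weights for Block-sparse Recovery via Two Pointwise Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the choice of weights in $\ell_{1,2}$ minimization when each block of the signal is active with a known probability. Daei, Haddadi and Amini found the weights that minimize a bound on the expected number of measurements, and stated a theorem on their robustness to errors in the probabilities. We obtain each result from one pointwise inequality, with no imported lemma and no differentiation. The robustness theorem is false as printed, and we prove its corrected form with the sharp constant. As a separate addition, we show that for independently active blocks the same weights minimize the exact expected statistical dimension up to a logarithmic additive term.
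\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{lock-sparse} signals can be reconstructed from few linear measurements by convex programming. Let $\bm x\in\mathbb R^n$ consist of blocks $\bm x_b\in\mathbb R^{k_b}$, $b=1,\dots,q$, and let $\B:=\{b:\bm x_b\neq\bm 0\}$.\footnote{Complex signals are covered by identifying $\mathbb C$ with $\mathbb R^2$. The number $k_b$ is always the real dimension of a block.} Given positive weights $\bm w$ and a Gaussian matrix $\bm A$, one solves
\begin{equation}
\min_{\bm z}\ \|\bm z\|_{1,2,\bm w}:=\sum_{b=1}^q w_b\|\bm z_b\|_2\quad\text{s.t.}\quad \bm{Az}=\bm{Ax}.
\end{equation}
Daei, Haddadi and Amini \cite{DHA} take $\bm x$ to be random and choose $\bm w$ under two kinds of prior information.
\begin{itemize}
\item Model 1 (\textit{Block probabilities}): The numbers $p_b:=\Prob(b\in\B)$ are known, and each block has its own weight.
\item Model 2 (\textit{Support estimates}): Sets $\mathcal P_1,\dots,\mathcal P_L$ partition $\{1,\dots,q\}$, and only the averages $\alpha_i:=|\mathcal P_i|^{-1}\sum_{b\in\mathcal P_i}p_b$ are known. The blocks in $\mathcal P_i$ share a weight $\lambda_i$, which we write as $\bm w=\bm{D\lambda}$.
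\end{itemize}
Neither model assumes independence between blocks.

The expected number of required measurements is described by the expected statistical dimension $\overline m(\bm w)$, defined in Appendix~\ref{app.prelim}. The quantity minimized in \cite[Remark 2 and Eq.~(16)]{DHA} is its upper bound
\begin{equation}\label{eq.mhat}
\widehat m(\bm w):=\inf_{t\ge0}J(t\bm w),\qquad
J(\bm w):=\sum_{b=1}^qJ_{k_b,p_b}(w_b),\qquad
J_{k,p}(w):=p(k+w^2)+(1-p)\,\E(R_k-w)_+^2 ,
\end{equation}
where $R_k$ is the length of a standard Gaussian vector in $\mathbb R^k$.

\subsection{Related works}
For a deterministic support, optimal weights were found by Flinth \cite{Flinth} and extended to blocks in \cite{DHA2}. Flinth also points out that the bound can be minimized one variable at a time. Random supports with $k_b=1$ were treated by Misra and Parrilo \cite{MP} and by D\'iaz, Junca, Rinc\'on and Velasco \cite{DJRV}.

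The proofs closest to ours are \cite[Theorem 2.7]{DJRV} and \cite[Appendix B]{DHA}. Both start from a lemma obtained by the subdifferential recipe of \cite{ALMT}, average over the support, establish convexity, and differentiate the resulting integrals. The robustness theorem \cite[Theorem 1]{DHA} is not proved in \cite{DHA}. The same statement appears as \cite[Proposition 4]{DHA2}.

Two ideas used below are borrowed. Bounding the size of a descent cone by an explicit vector in its polar is standard \cite{Stojnic,CRPW,RRN}. The form $w=(1-p)\E\max(R_k,w)$ that we give to the weight equation is the reservation-wage equation of McCall's job search model \cite{McCall}. Comparing two such problems by using the threshold of one in the other is a familiar device from optimal stopping.

\subsection{Contributions}
\begin{enumerate}
\item \textit{A direct proof of the optimal weights}. We prove Propositions 1 and 2 of \cite{DHA}, including existence and uniqueness, from the definition of $\overline m$. As in earlier work, we first bound $\overline m$ and then minimize the bound. The first step needs only the Cauchy--Schwarz inequality, and the second only the expansion of a square. The description of the polar cone by the subdifferential, Jensen's inequality, differentiation under the integral and the convexity check are all dispensed with.
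\item \textit{A short proof of robustness}. One chain of inequalities gives the corrected form of \cite[Theorem 1]{DHA}. Section~\ref{sec.examples} shows that the corrections are necessary.
\item \textit{Near-optimality for the exact objective}. For independently active blocks we bound the loss caused by minimizing $\widehat m$ in place of $\overline m$. The other proofs do not depend on this addition.
\end{enumerate}

\textit{Notation}. We write $a_+:=\max(a,0)$, $1_{\mathcal E}$ for the indicator of an event, and $\gamma(a,z):=\int_z^\infty u^{a-1}{\rm e}^{-u}{\rm d}u$. The density of $R_k$ is $u^{k-1}{\rm e}^{-u^2/2}/(2^{k/2-1}\Gamma(k/2))$ for $u>0$.

\section{Main results}
The first two statements identify the optimal weights in the two models. Their proof is in Appendix~\ref{app.props}.

\begin{prop}\label{prop.one}
In Model 1, let $0<p_b<1$ for all $b$. Then $\overline m(\bm w)\le\widehat m(\bm w)$ for all positive $\bm w$. Each of the equations
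\begin{equation}\label{eq.weights}
\frac{p_b}{1-p_b}\,w_b^*=\frac{1}{2^{\frac{k_b}{2}-1}\Gamma(\frac{k_b}{2})}\int_{w_b^*}^\infty(u-w_b^*)\,u^{k_b-1}{\rm e}^{-\frac{u^2}{2}}{\rm d}u,\qquad b=1,\dots,q,
\end{equation}
has exactly one positive solution, and the minimizers of $\widehat m$ are precisely the positive multiples of $\bm w^*$.
\end{prop}

We denote the solution of \eqref{eq.weights} by $w_b^*=h_{k_b}(p_b)$.

\begin{prop}\label{prop.two}
In Model 2, let all blocks have size $k$ and let $0<\alpha_i<1$ for all $i$. Then $\overline m(\bm{D\lambda})\le\widehat m(\bm{D\lambda})$ for all positive $\bm\lambda$. The minimizers of $\widehat m(\bm{D\lambda})$ are precisely the positive multiples of $\bm\lambda^*$, where $\lambda_i^*=h_k(\alpha_i)$.
\end{prop}

\begin{rem}
The excluded probabilities are degenerate. The function $J_{k,1}$ is strictly increasing and $J_{k,0}$ is strictly decreasing, so the corresponding weights are $0$ and $\infty$.
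\end{rem}

The probabilities are usually estimated, so one needs to know how far an estimation error can move the weights. The next theorem, proved in Appendix~\ref{app.robust}, applies to both $p_b$ and $\alpha_i$.

\begin{thm}\label{thm.robust}
Let $p,p'\in(0,1)$, $w=h_k(p)$ and $w'=h_k(p')$. Then
\begin{equation}\label{eq.tangent}
w-w'\le c(k,p)\,(p'-p),
\end{equation}
where
\begin{equation}\label{eq.c}
c(k,p):=\frac{\Big(\sqrt2\,w\big(\Gamma(\frac k2)-\gamma(\frac k2,\frac{w^2}{2})\big)+2\gamma(\frac{k+1}{2},\frac{w^2}{2})\Big)^2}{2\sqrt2\,\Gamma(\frac k2)\,\gamma(\frac{k+1}{2},\frac{w^2}{2})}.
\end{equation}
Consequently, $c(k,\cdot)$ is non-increasing and
\begin{equation}\label{eq.twosided}
c\big(k,\max(p,p')\big)\,|p-p'|\le|w-w'|\le c\big(k,\min(p,p')\big)\,|p-p'|.
\end{equation}
The constant is sharp: $|w-w'|/|p-p'|\to c(k,p)$ as $p'\to p$.
\end{thm}

\begin{rem}\label{rem.prior}
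(Prior work) The statement in \cite[Theorem 1]{DHA} differs from the upper bound in \eqref{eq.twosided} in two ways. Its constant is evaluated at $p$ even when $p'<p$, and it has $\frac k2$ in the two places where \eqref{eq.c} has $\frac{k+1}{2}$. A constant depending only on the true probability is available for bounded relative errors. For instance, \eqref{eq.twosided} gives $|w-w'|\le c(k,p/2)|p-p'|$ whenever $p'\ge p/2$.
\end{rem}

The last result concerns $\overline m$ itself and is proved in Appendix~\ref{app.exact}.

\begin{thm}\label{thm.exact}
In the setting of Proposition~\ref{prop.one}, suppose that the events $\{b\in\B\}$ are independent, and put $\kappa:=\max_bk_b/p_b$. Then
\begin{equation}
J(\bm w^*)-\kappa(2+\ln q)\le\inf_{\bm w}\overline m(\bm w)\le\overline m(\bm w^*)\le J(\bm w^*).
\end{equation}
\end{thm}

When $\kappa$ is bounded, $J(\bm w^*)\ge\sum_bp_bk_b\ge q/\kappa$ grows linearly in $q$, while the gap is logarithmic. This gives a class of distributions for which the bound is asymptotically tight at $\bm w^*$, a question left aside in \cite[Remark 2]{DHA}. The earlier estimates \cite[Proposition 9]{Flinth} and \cite[Proposition 2]{DHA2} concern a fixed support and weights shared within groups.

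\section{Examples}\label{sec.examples}
The first example shows that no finite constant depending only on $(k,p)$ bounds $|w-w'|/|p-p'|$ for all $p'$. Fix $p$ and let $p'\to0$. The right side of \eqref{eq.weights} is bounded away from zero for bounded weights, so $w'\to\infty$, whereas $|p-p'|<1$.

The second example shows that the constant printed in \cite{DHA} also fails for $p'$ near $p$. Take $k=5$ and let $p\to1$, so that $w\to0$. The printed constant tends to $\sqrt2$. The true local ratio \eqref{eq.c} tends to $\sqrt2\,\Gamma(3)/\Gamma(\frac52)\approx2.13$.

The third example shows that $\widehat m$ cannot be replaced by $\overline m$ in the optimality claim of Proposition~\ref{prop.one}. Take $q=2$, $k_1=k_2=1$ and $\bm w=(\cos\theta,\sin\theta)$ with $0<\theta<\frac\pi2$. A planar wedge of angle $\varphi\le\pi$ has statistical dimension $\frac12+\frac\varphi\pi$. For $\B=\{1\},\{2\},\{1,2\}$ the descent cones are wedges of angles $\pi-2\theta$, $2\theta$, $\pi$, and for $\B=\emptyset$ the cone is $\{\bm 0\}$. Hence $\overline m={\rm const}+\frac{2\theta}{\pi}(p_2-p_1)$, which has no minimizer with positive weights if $p_1\ne p_2$.

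\appendix
\subsection{Preliminaries}\label{app.prelim}
Only the following definitions are needed.

\textit{Descent cone}: The descent cone of the weighted norm at $\bm x$ and its polar are
\[
\mathcal D:=\bigcup_{\tau>0}\{\bm z:\|\bm x+\tau\bm z\|_{1,2,\bm w}\le\|\bm x\|_{1,2,\bm w}\},\qquad
\mathcal D^\circ:=\{\bm s:\langle\bm s,\bm z\rangle\le0\ \text{for all }\bm z\in\mathcal D\}.
\]

\textit{Statistical dimension}: Let $\bm g\in\mathbb R^n$ be standard Gaussian and independent of $\bm x$. The statistical dimension of $\mathcal D$ is $\E_{\bm g}\,{\rm dist}^2(\bm g,\mathcal D^\circ)$ \cite{ALMT}, and
\[
\overline m(\bm w):=\E_{\bm x,\bm g}\,{\rm dist}^2(\bm g,\mathcal D^\circ).
\]

\subsection{Proof of Propositions \ref{prop.one} and \ref{prop.two}}\label{app.props}
\begin{proof}
\textit{The bound.} Define $\bm s=\bm s(\bm w)$ by
\begin{equation}\label{eq.s}
\bm s_b:=w_b\frac{\bm x_b}{\|\bm x_b\|_2}\quad(b\in\B),\qquad
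\bm s_b:=\min(w_b,\|\bm g_b\|_2)\frac{\bm g_b}{\|\bm g_b\|_2}\quad(b\notin\B).
\end{equation}
By Cauchy--Schwarz, $\langle\bm s,\bm y\rangle\le\|\bm y\|_{1,2,\bm w}$ for all $\bm y$, with equality at $\bm y=\bm x$. Taking $\bm y=\bm x+\tau\bm z$ shows that $\bm s\in\mathcal D^\circ$. Given $\bm x$, the mean of $\|\bm g_b-\bm s_b\|_2^2$ is $k_b+w_b^2$ for $b\in\B$ and $\E(R_{k_b}-w_b)_+^2$ otherwise. Thus $\overline m(\bm w)\le\E\|\bm g-\bm s\|_2^2=J(\bm w)$. Rescaling $\bm w$ does not change $\mathcal D$, and $\bm s(\bm 0)=\bm 0\in\mathcal D^\circ$, so $\overline m\le\widehat m$. This holds for all $p_b\in[0,1]$.

\textit{The minimizer.} Drop the index $b$ and write $R=R_k$. Equation \eqref{eq.weights} reads
\begin{equation}\label{eq.root}
p\,w^*=(1-p)\,\E(R-w^*)_+ .
\end{equation}
Both sides are continuous in $w^*\ge0$. The left side increases from $0$ to $\infty$, and the right side is positive and decreasing. So there is exactly one root, and it is positive.

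Put $a:=(R-w^*)_+$, so that $a(R-w^*)=a^2$. For every $w\ge0$,
\begin{equation}\label{eq.point1}
(R-w)_+^2\ \ge\ 2a(R-w)_+-a^2\ \ge\ 2a(R-w)-a^2\ =\ a^2-2a(w-w^*).
\end{equation}
Take expectations and use $(1-p)\E a=pw^*$:
\begin{equation}\label{eq.gap}
J_{k,p}(w)-J_{k,p}(w^*)\ \ge\ p(w^2-w^{*2})-2pw^*(w-w^*)\ =\ p(w-w^*)^2 .
\end{equation}
Summing over the blocks gives
\begin{equation}\label{eq.sum}
\widehat m(\bm w)\ \ge\ J(\bm w^*)+\min_{t\ge0}\sum_{b=1}^qp_b(tw_b-w_b^*)^2 .
\end{equation}
If $\bm w$ is a positive multiple of $\bm w^*$, choosing $t$ with $t\bm w=\bm w^*$ in \eqref{eq.mhat} shows that $\widehat m(\bm w)=J(\bm w^*)$. Otherwise the minimum in \eqref{eq.sum} is positive. This proves Proposition~\ref{prop.one}.

Since $J_{k,p}$ is affine in $p$, Model 2 has $J(\bm{D\lambda})=\sum_i|\mathcal P_i|J_{k,\alpha_i}(\lambda_i)$. Summing \eqref{eq.gap} with $p=\alpha_i$ and multiplicities $|\mathcal P_i|$ proves Proposition~\ref{prop.two} in the same way.
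\end{proof}

\subsection{Proof of Theorem \ref{thm.robust}}\label{app.robust}
\begin{proof}
Adding $(1-p)w$ to both sides of $pw=(1-p)\E(R-w)_+$ gives $1-p=w/\E\max(R,w)$, and likewise for $p'$ and $w'$. Put
\[
F:=\Prob(R\le w),\qquad T:=\E[R\,1_{R>w}]>0,
\]
so that $\E\max(R,w)=T+wF$. The pointwise inequality
\begin{equation}\label{eq.point2}
\max(R,w')\ \ge\ R\,1_{R>w}+w'\,1_{R\le w}
\end{equation}
gives $\E\max(R,w')\ge T+w'F$. Therefore
\begin{equation}
p'-p\ \ge\ \frac{w}{T+wF}-\frac{w'}{T+w'F}
\ =\ \frac{T(w-w')}{(T+wF)(T+w'F)}\ \ge\ \frac{T(w-w')}{(T+wF)^2}.
\end{equation}
The last step enlarges the denominator when the numerator is positive, and reduces it when the numerator is negative. This is \eqref{eq.tangent} with the constant $(T+wF)^2/T$. That constant equals \eqref{eq.c}, because the substitution $y=u^2/2$ in the density of $R$ gives
\[
F=1-\frac{\gamma(\frac k2,\frac{w^2}{2})}{\Gamma(\frac k2)},\qquad
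T=\frac{\sqrt2\,\gamma(\frac{k+1}{2},\frac{w^2}{2})}{\Gamma(\frac k2)}.
\]
Exchanging $p$ and $p'$ in \eqref{eq.tangent} gives $w-w'\ge c(k,p')(p'-p)$. The two inequalities yield \eqref{eq.twosided} and the monotonicity of $c(k,\cdot)$. Hence $h_k$ is continuous, so $c(k,\cdot)$ is continuous by \eqref{eq.c}, and sharpness follows by letting $p'\to p$ in \eqref{eq.twosided}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.exact}}\label{app.exact}
\begin{proof}
Only the first inequality remains to be shown. Fix a positive $\bm w$ with descent cone $\mathcal D$, and relabel the blocks so that $w_1\ge\dots\ge w_q$. We modify the residual of $\bm g$ for the weights $\bm w^*$ until it lies in the closure of $\mathcal D$.

\textit{The residual.} Let $\bm u_b$ be the unit vector in \eqref{eq.s}, namely $\bm x_b/\|\bm x_b\|_2$ for $b\in\B$ and $\bm g_b/\|\bm g_b\|_2$ otherwise. Put $\bm s^*:=\bm s(\bm w^*)$, $\bm r:=\bm g-\bm s^*$ and $d_b:=\langle\bm r_b,\bm u_b\rangle$. For $b\in\B$ we have $d_b=\langle\bm g_b,\bm u_b\rangle-w_b^*$. For $b\notin\B$ we have $d_b=\|\bm r_b\|_2=(\|\bm g_b\|_2-w_b^*)_+$. Together with \eqref{eq.root} and \eqref{eq.gap}, this gives
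\begin{equation}\label{eq.facts}
\langle\bm s_b^*,\bm r_b\rangle=w_b^*d_b,\qquad \E d_b=0,\qquad
\E d_b^2\le\E\|\bm r_b\|_2^2=J_{k_b,p_b}(w_b^*)\le J_{k_b,p_b}(0)=k_b .
\end{equation}
Given $\bm x$, the pairs $(d_b,\|\bm r_b\|_2)$ are independent. By rotation invariance, the law of the $b$th pair depends on $\bm x$ only through $1_{b\in\B}$. Hence the triples $(1_{b\in\B},d_b,\|\bm r_b\|_2)$ are independent.

\textit{The modification.} Let $N_b$ be the number of elements of $\B$ smaller than $b$. Define
\[
\ell_a:=\sum_{b>a}\frac{w_b}{w_a}\,\frac{d_b}{N_b}\quad(a\in\B),\qquad
\ell_a:=0\quad(a\notin\B),\qquad
\bm z_a:=1_{N_a\ge1}\,\bm r_a-\ell_a\bm u_a .
\]
Thus each term $w_bd_b$ with $N_b\ge1$ is cancelled in equal shares by the active blocks before $b$. The one-sided derivative of $\|\cdot\|_{1,2,\bm w}$ at $\bm x$ along $\bm z$ is therefore
\[
\sum_{a\in\B}w_a\langle\bm u_a,\bm z_a\rangle+\sum_{a\notin\B}w_a\|\bm z_a\|_2
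=\sum_aw_a\big(1_{N_a\ge1}d_a-\ell_a\big)=0 .
\]
If $\bm x\neq\bm 0$, the derivative along $\bm z-\varepsilon\bm x$ is negative, so $\bm z-\varepsilon\bm x\in\mathcal D$ for all $\varepsilon>0$. If $\bm x=\bm 0$, then $\bm z=\bm 0$. In both cases every $\bm y\in\mathcal D^\circ$ satisfies $\langle\bm y,\bm z\rangle\le0$. Since $\|\bm g-\bm y\|_2^2\ge2\langle\bm g-\bm y,\bm z\rangle-\|\bm z\|_2^2$, we obtain
\begin{equation}\label{eq.lower}
{\rm dist}^2(\bm g,\mathcal D^\circ)\ \ge\ 2\langle\bm g,\bm z\rangle-\|\bm z\|_2^2
\ =\ \|\bm r\|_2^2+2\langle\bm s^*,\bm z\rangle-\|\bm r-\bm z\|_2^2 .
\end{equation}

\textit{The expectations.} The first term on the right has mean $J(\bm w^*)$. The second has mean zero: in $\langle\bm s^*,\bm z\rangle=\sum_aw_a^*(1_{N_a\ge1}d_a-\ell_a)$, the coefficient of each $d_b$ depends only on the triples before $b$. For the third, expand
\[
\|\bm r_a-\bm z_a\|_2^2=1_{N_a=0}\big(\|\bm r_a\|_2^2+2d_a\ell_a\big)+\ell_a^2 .
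\]
Every term containing $d_bd_{b'}$ with $b<b'$ has mean zero, because $d_{b'}$ is centered and independent of the other factors. Each $d_b^2$ with $N_b\ge1$ occurs in exactly $N_b$ of the squares $\ell_a^2$, with coefficient at most $N_b^{-2}$. Now use \eqref{eq.facts}, the bound $k_b\le\kappa p_b$, and the independence of $N_b$ from the $b$th triple:
\[
\E\|\bm r-\bm z\|_2^2\ \le\ \sum_{b=1}^qk_b\,\E\frac{1}{\max(1,N_b)}
\ \le\ \kappa\,\E\sum_{b\in\B}\frac{1}{\max(1,N_b)}\ \le\ \kappa(2+\ln q).
\]
The last step holds because $N_b$ takes the values $0,1,\dots,|\B|-1$ once each as $b$ runs through $\B$. Taking expectations in \eqref{eq.lower} completes the proof.
\end{proof}

\end{document}
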